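# Bounded curvature and boundary singularities for the clamped curvature obstacle problem on smooth plane domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fourth-order variational inequality; curvature obstacle; clamped plate; optimal control; boundary regularity; monotonicity formula

**Abstract.** The variational inequality for a clamped plate with the curvature obstacle $\alpha\le-\Delta y\le\beta$, where $\alpha<0<\beta$, is studied on a smooth bounded plane domain with an $L^2$ load. The second derivatives of the solution are shown to be bounded up to the boundary, and continuous outside an at most countable set of boundary points. At each exceptional point the boundary value of the co-state has a Dirac mass, and the curvature is asymptotic to a shifted and truncated Poisson kernel. On every such domain, exceptional points occur for a nonempty open set of loads. The proofs rest on a monotonicity formula.

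## 1. Introduction

Variational inequalities with a bound on the Laplacian, called a curvature obstacle, were studied by Brézis and Stampacchia [1]. For simply supported and for clamped plates, they wrote the Laplacian of the solution as the truncation of a solution of a Poisson equation, which gives interior regularity. Glowinski, Marini and Vidrascu treated finite element approximations in [2]. Cao and Yang [3] recast a simply supported problem as an optimal control problem. Their co-state solves a separate Dirichlet problem, so the control lies in $H^1$ and piecewise constant controls converge with order one. For displacement obstacles, Frehse [4] proved that the second derivatives are locally bounded, and Caffarelli and Friedman [5] proved their continuity in the plane. Continuity can fail when there are two obstacles [6].

For a clamped plate the co-state has no boundary condition. The representation in [1] makes it merely integrable, and the constraint gives only $y\in W^{2,q}$ for $q<\infty$. We know of no earlier result that bounds the curvatures up to the edge or classifies their discontinuities.

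This article does both, for smooth bounded plane domains and $L^2$ loads. We prove that $y\in W^{2,\infty}(\Omega)$, and that at each boundary point either $D^2y$ is continuous or it has a singularity of one explicit type. The singular points are at most countable and persist under perturbation of the load. They occur on every such domain, even for polynomial loads. Thus $W^{2,\infty}$ cannot be improved to $C^2$, and the first-order estimate of [3] does not carry over to clamped plates. Polygons and higher dimensions are not treated.

Three ideas are borrowed.

- The second differences in Lemma 3.1 follow an argument of Shapiro; see [7, Theorem 4.2].
- Testing with the derivative of an extremal function times a holomorphic function goes back to Ryabykh; see Ferguson [8]. Khavinson, McCarthy and Shapiro [7, Section 4] used it to show that a best harmonic $L^1$ approximant of a $W^{1,1}$ function on the disc is the Poisson integral of a measure.
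- Our density $R$ is the remainder in the pointwise inequality of Córdoba and Córdoba [9].

The new observation is that the Poisson balayage of this nonnegative density is Hölder continuous. This yields a monotonicity formula at every boundary point.

Section 2 gives the optimality system and the main theorems. Section 3 derives the monotonicity formula and the Hessian bound. Sections 4 and 5 treat the points of continuity and of discontinuity. Section 6 proves stability and constructs an example.

## 2. The clamped variational inequality and its control form

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain with $C^\infty$ boundary, $d(X)=\operatorname{dist}(X,\partial\Omega)$, and $\alpha<0<\beta$ are constants. Set
$$\tau(s)=\max\{\alpha,\min\{s,\beta\}\},\qquad \Phi(s)=\int_0^s\tau .$$

### 2.1. The variational inequality

Let $K=\{v\in H_0^2(\Omega):\alpha\le-\Delta v\le\beta\}$. Given $f\in L^2(\Omega)$, there is a unique $y\in K$ with
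$$\int_\Omega\Delta y\,\Delta(v-y)\ge\int_\Omega f(v-y)\qquad\forall v\in K.\tag{2.1}$$

**Lemma 2.1.** *Every $v\in K$ satisfies $|v|+d|\nabla v|\le Cd^2$. Moreover, $\int_\Omega k\Delta v=0$ for every integrable harmonic function $k$.*

**Proof.** Extend $v$ by zero. By Calderón–Zygmund theory, $D^2v$ is bounded in $BMO(\mathbb R^2)$. It vanishes on a fixed fraction of every disc centred on $\partial\Omega$. By the John–Nirenberg inequality, the mean of $|D^2v|^4$ over such a disc is at most $C$. Morrey's inequality gives $|\nabla v|\le Cd$, and hence $|v|\le Cd^2$.

Let $\eta_\varepsilon$ be a standard cutoff vanishing for $d<\varepsilon$ and equal to one for $d>2\varepsilon$. Then $\int k\Delta(\eta_\varepsilon v)=0$, and $\Delta(\eta_\varepsilon v)\to\Delta v$ boundedly. □

### 2.2. Optimality system

For $p_0\in L^2(\Omega)$ consider
$$\text{(OCP)}:\quad\min\Big\{\frac12\int_\Omega u^2-\int_\Omega p_0u\ :\ -\Delta y=u,\ y\in H_0^2(\Omega),\ \alpha\le u\le\beta\Big\}.$$
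If $p_0\in H^2(\Omega)$ and $-\Delta p_0=f$, then $\int p_0u=\int fy$, so (OCP) is equivalent to (2.1). The following representation is due to [1]. We include a proof for completeness.

**Theorem 2.1 (Optimality condition).** *A function $y\in H_0^2(\Omega)$ solves (OCP) if and only if*
$$-\Delta y=u=\tau(p),\qquad p=p_0+k,\tag{2.2}$$
*for some integrable harmonic $k$. One can choose $k$ so that $\|p\|_{L^1}\le C(1+\|p_0\|_{L^2})$.*

*If $\{\alpha<u<\beta\}$ has positive measure, then $k$ is unique. In that case, if $p_{0,n}\to p_0$ in $L^2$, the functions $k_n$ so chosen converge locally uniformly to $k$.*

**Proof.** Since $\Phi(s)\ge|s|/C-C$, normal families and Fatou's lemma give a minimizer of $\int\Phi(p_0+k)$ over integrable harmonic $k$. Comparison with $k=0$ gives the bound. The Euler equation makes $\tau(p)$ orthogonal to all harmonic $L^2$ functions. Hence $\tau(p)=-\Delta y$ with $y\in K$.

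If (2.2) holds and $\tilde u\in-\Delta K$, Lemma 2.1 gives
$$\int(u-p_0)(\tilde u-u)=\int(u-p)(\tilde u-u)\ge0 .$$
So $u$ is the $L^2$ projection of $p_0$ onto $-\Delta K$, which is the unique optimal control.

The projection is continuous. Any locally uniform limit of a subsequence of $k_n$ therefore satisfies (2.2). Finally, (2.2) determines $k$ on $\{\alpha<u<\beta\}$, and hence everywhere if this set has positive measure. □

For $f\in L^2$ we take $p_0\in H^2\cap H_0^1$ with $-\Delta p_0=f$. Then $u$ is continuous in $\Omega$ and has mean zero, so the uniqueness statement applies.

### 2.3. Regularity

**Definition.** A point $X_0\in\partial\Omega$ is an *upper couple point* if there are $m>0$ and $c<\beta$ such that
$$u(X)=\tau\Big(c+m\,\frac{d(X)}{|X-X_0|^2}\Big)+o(1)\qquad\text{as }\Omega\ni X\to X_0 .\tag{2.3}$$
It is a *lower couple point* if (2.3) holds with $m<0$ and $c>\alpha$. The approach to $X_0$ is unrestricted. We denote the set of all couple points by $\Sigma$.

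The oscillation $\operatorname{osc}_{X_0}u$ of $u$ at a couple point is $\beta-\tau(c)$ or $\tau(c)-\alpha$, respectively, and is positive. The name refers to part (c) below: $p$ is the bending moment, and the edge exerts a concentrated couple at $X_0$.

**Theorem 2.2 (Regularity).** *Let $f\in L^2(\Omega)$ and let $y$ solve (2.1). The following hold with $C$ depending only on $\Omega,\alpha,\beta$ and a bound for $\|f\|_{L^2}$.*

*(a) $\|y\|_{W^{2,\infty}(\Omega)}\le C$, and $D^2y+u\,\nabla d\otimes\nabla d\to0$ uniformly as $d\to0$.*

*(b) $D^2y$ extends continuously to $\overline\Omega\setminus\Sigma$. The set $\Sigma$ is at most countable, and*
$$\sum_{X_0\in\Sigma}(\operatorname{osc}_{X_0}u)^2\le C .$$

*(c) At a couple point, $p(X)=m\,d(X)/|X-X_0|^2+O(1)$ as $X\to X_0$ nontangentially.*

**Theorem 2.3 (Stability and occurrence).** *If $f_n\to f$ in $L^2(\Omega)$, every couple point for $f$ is a limit of couple points for $f_n$ of the same type. The set of loads with $\Sigma\neq\emptyset$ is open and nonempty in $L^2(\Omega)$. In particular, it contains polynomials.*

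## 3. A priori estimates near the boundary

### 3.1. Flattening

Fix a component of $\partial\Omega$. By the Riemann mapping theorem and the Kellogg–Warschawski theorem, a collar of it has a conformal coordinate $z=x+it$ that is smooth up to the boundary. Here $x\in\mathbb R/2\pi\mathbb Z$ and $0<t<2T$, with $T\le1$. We keep the letters $y,u,p$ and regard them as periodic in $x$. Then $-\Delta y=Ju$, where $J$ is smooth and positive.

Write $\mathbb H=\{t>0\}$, $S=\mathbb R\times(0,T)$ and $S_0=(-\pi,\pi)\times(0,T)$. All area integrals in $z$ are over subsets of $\mathbb H$. Let $P_s(x)=s/(\pi(x^2+s^2))$.

In Sections 3–5 we assume only that
$$y\in K,\qquad u=\tau(p),\qquad\|p\|_{L^1}+\|\Delta p\|_{L^2}\le M\ \text{ on }(-\pi,\pi)\times(0,2T).\tag{3.1}$$
Unless otherwise indicated, constants depend only on $M$, $\alpha$, $\beta$, $\Omega$ and the collar.

Subtract from $p$ the $H^2$ function with the same Laplacian that vanishes at $t=0,2T$, and expand the harmonic remainder in a Fourier series. Collecting the modes $e^{inx-|n|t}$ in $H$ gives
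$$p=F+H,\qquad\|F\|_{H^2(S_0)}+\|H\|_{L^1(S_0)}\le C .\tag{3.2}$$
Here $H$ is harmonic in $\mathbb H$ and $H(\cdot,t+s)=P_s*H(\cdot,t)$. For $t\ge T/2$, $H$ and each of its derivatives are bounded by a constant. Also $\|F\|_{C^{1/2}}+\|\nabla F\|_{L^4(S_0)}\le C$.

Let $0\le\chi(t)\le1$ be smooth, equal to one on $[0,T/2]$ and zero for $t\ge3T/4$. Put $\omega=\chi J$ and $\lambda=2\chi'y_t+\chi''y$. The cutoff argument of Lemma 2.1, applied to $\chi y$, gives
$$\int_{S_0}\omega uk=\int_{S_0}\lambda k\tag{3.3}$$
for every periodic harmonic $k\in L^1(S_0)$. The function $\lambda$ is bounded and vanishes for $t<T/2$.

### 3.2. A monotonicity formula

For real $h$ write $v^h(z)=v(z+h)$. Put $e_+=(p-\beta)^+$ and $e_-=(\alpha-p)^+$. Since $\Phi(p)=up-u^2/2$,
$$E(z,h):=\Phi(p^h)-\Phi(p)-u(p^h-p)=\tfrac12(u^h-u)^2+(\beta-u)e_+^h+(u-\alpha)e_-^h .\tag{3.4}$$
By convexity, $0\le E\le(u^h-u)(p^h-p)$. Define
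$$R(z)=\frac1\pi\int_{\mathbb R}\frac{E(z,h)}{h^2}\,dh .$$

**Lemma 3.1.** *We have $\int_{S_0}\omega E(\cdot,h)\le C\min\{h^2,1\}$. Consequently $\int_{S_0}\omega(R+u_x^2)\le C$.*

**Proof.** Let $\delta_h^2v=v^h-2v+v^{-h}$. By (3.3),
$$\int_{S_0}\omega\big(E(\cdot,h)+E(\cdot,-h)\big)=\int_{S_0}\big(\Phi(p)\,\delta_h^2\omega-\omega u\,\delta_h^2F-\lambda\,\delta_h^2H\big)\le Ch^2 .$$
The left side is also periodic in $h$. The remaining assertions follow from (3.4). □

For a density $\rho\ge0$ on $\mathbb H$, $\xi\in\mathbb R$ and $s>0$, set
$$\Theta_\rho(\xi,s)=\frac1\pi\int\frac{s\,\rho}{|z-\xi+is|^2},\qquad I_\rho(\xi,s)=\frac1\pi\int\frac{t\,\rho}{|z-\xi+is|^2},$$
$$B_\rho(\xi,s)=\Theta_\rho(\xi,s)+I_\rho(\xi,s)=\int\rho(z)\,P_{t+s}(x-\xi).$$
We omit the subscript when $\rho=\omega R$.

**Lemma 3.2.** *The $C^{1/2}$ norm of $B$ on $\mathbb R\times(0,1]$ is at most $C$.*

**Proof.** Define
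$$\mathcal A_\varepsilon v(z)=\frac1\pi\int_{\mathbb R}\frac{v(z+h)}{(h-i\varepsilon)^2}\,dh .$$
This operator multiplies $e^{inx}$ by $-2ne^{-n\varepsilon}$ if $n>0$, and by zero otherwise. In particular, $\mathcal A_\varepsilon H$ is bounded and holomorphic. Since $\mathcal A_\varepsilon1=0$,
$$\frac1\pi\int\frac{E(z,h)}{(h-i\varepsilon)^2}\,dh=\mathcal A_\varepsilon\Phi(p)-u\,\mathcal A_\varepsilon F-u\,\mathcal A_\varepsilon H .\tag{3.5}$$
Multiply by $\omega e^{inz}$, $n\ge0$, integrate over $S_0$, and let $\varepsilon\to0$. The left side tends to $\int\omega Re^{inz}$ by dominated convergence. On the right:

- The first term is at most $C\|\Phi(p)\|_{L^1}\sup_t\sum_{l\ge1}l\,|\hat\omega(-n-l,t)|$ in modulus. This decays faster than any power of $n$.
- In the second term, M. Riesz's theorem shows that $\omega u\,\mathcal A_\varepsilon F$ converges in $L^4(S_0)$ to a function $G$ with $\|G\|_{L^4}\le C$.
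- By (3.3), the third term equals $-\int\lambda e^{inz}\mathcal A_\varepsilon H=O(e^{-nT/2})$.

Thus the moments $\int_{S_0}(\omega R+G)e^{inz}$ decay faster than any power of $n$.

For $\zeta=\xi-is$, the periodization of $2\pi P_{t+s}(x-\xi)$ is the real part of
$$i\cot\frac{z-\zeta}2=1+2\sum_{n\ge1}e^{in(z-\zeta)} .\tag{3.6}$$
The integral of $\omega R+G$ against (3.6) has bounded derivatives in $\zeta$ of every order. The integral of $G$ against (3.6) is locally a Cauchy integral of an $L^4$ function plus a holomorphic function. It therefore lies in $W^{1,4}_{\rm loc}\subset C^{1/2}_{\rm loc}$, with norm at most $C$. Subtracting proves the lemma. □

The next lemma uses the weaker exponent $1/5$, because it will also be applied to a second density.

**Lemma 3.3 (Monotonicity).** *Suppose $B_\rho(\xi,\cdot)$ has $C^{1/5}$ norm at most $C$ on $(0,s_0]$, where $s_0\le1$. Then, for $0<s\le r\le s_0$,*
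$$-Cr^{1/5}\le\Theta_\rho(\xi,r)-\Theta_\rho(\xi,s)\le Cr^{1/5}+\int_{|z-\xi|<\sqrt r}\frac{t\,\rho}{|z-\xi+is|^2},\tag{3.7}$$
$$\int_{|z-\xi|<r}\rho\le Cr,\qquad\int_{|z-\xi|>r}\frac{s\,\rho}{|z-\xi+is|^2}\le\frac{Cs}r .\tag{3.8}$$
*In particular, $\Theta_\rho(\xi,0+)$ exists.*

**Proof.** Take $\xi=0$. The middle term of (3.7) is $I_\rho(0,s)-I_\rho(0,r)+O(r^{1/5})$, and
$$0\le\frac t{|z+is|^2}-\frac t{|z+ir|^2}\le\min\Big\{1,\frac{2r}{|z|}\Big\}\frac t{|z+is|^2}.$$
Since $I_\rho\le C$, this gives (3.7). Both parts of (3.8) follow from $\Theta_\rho(0,r)\le C$. □

We put $\theta(\xi)=\Theta(\xi,0+)$.

### 3.3. Bound for the Hessian

The Poisson integral $N$ of a positive measure satisfies
$$t|\nabla N|\le N,\qquad N(z)\ge\frac{st\,N(\xi+is)}{4|z-\xi+is|^2},\qquad\int_{\mathbb R}\frac{N(z+h)}{h^2+\ell^2}\,dh=\frac\pi\ell N(z+i\ell).\tag{3.9}$$
The first two are forms of Harnack's inequality. The third is the semigroup property.

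**Theorem 3.1.** *$H$ is the Poisson integral of a periodic measure $\nu$ with total variation at most $C$ per period. Let $N_\pm$ be the Poisson integrals of its positive and negative parts $\nu^\pm$. Then*
$$\min\{N_+,N_-\}\le C\ \text{ in }\mathbb H,\qquad|e_\pm-N_\pm|\le C_0\ \text{ in }S .\tag{3.10}$$

**Proof.** Let
$$\Psi_+(s)=\int_\alpha^s(\tau-\alpha),\qquad\Psi_-(s)=\int_s^\beta(\beta-\tau).$$
Then $0\le\Psi_\pm(p)-(\beta-\alpha)e_\pm\le C$. Both functions differ from $\Phi$ by affine functions, so they have the same remainder $E$.

Let $\Lambda=(-\partial_x^2)^{1/2}$ and $q=(\partial_t+\Lambda)F\in L^4(S_0)$. Away from $t=0$, both $p$ and $\Psi_\pm(p)$ lie in $H^1$. Letting $\varepsilon\to0$ in the real part of (3.5) gives $R=\Psi_\pm'(p)\Lambda p-\Lambda\Psi_\pm(p)$. Since $(\partial_t+\Lambda)H=0$,
$$(\partial_t+\Lambda)\Psi_\pm(p)=\Psi_\pm'(p)\,q-R\qquad(0<t<T/2).$$

Fix $\xi$ and $r\le T/4$. For $0<t<r$ put
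$$\sigma_\pm(t)=\big[P_{2r-t}*\Psi_\pm(p(\cdot,t))\big](\xi).$$
Its derivative is $[P_{2r-t}*(\Psi'_\pm(p)q-R)](\xi)$, and $P_{2r-t}\le2P_{t+r}$. So the total variation of $\sigma_\pm$ is at most $2B(\xi,r)+C\|q\|_{L^4}\le C$.

For $r=T/4$, the $L^1$ bound for $p$ bounds $\sigma_\pm$ at some height, and hence at all heights. Thus $\|H(\cdot,t)\|_{L^1(-\pi,\pi)}\le C$, which gives $\nu$.

For general $r$, (3.8) provides $z_1=x_1+it_1$ with $|z_1-\xi|<r$ and $R(z_1)\le C/r$. One of $\beta-u(z_1)$ and $u(z_1)-\alpha$ is at least $(\beta-\alpha)/2$. Also $P_{2r-t_1}(x-\xi)\le Cr/(x-x_1)^2$. By (3.4),
$$\min_\pm\sigma_\pm(t_1)\le C+CrR(z_1)\le C .$$
So one of $\sigma_\pm$ is bounded by $C$ on $(0,r)$. Any weak limit of $H^\pm(\cdot,t)\,dx$ as $t\to0$ dominates $\nu^\pm$. Hence $\min_\pm N_\pm(\xi+2ir)\le C$. At heights above $T/2$, the mass bound suffices.

Finally, $H^\pm=N_\pm-\min\{N_+,N_-\}$ and $F$ is bounded. This gives the second estimate. □

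From now on $N=N_++N_-$. By (3.10), the following hold in $S$:
$$N\le|p|+C,\qquad N_+>C_0\ \Rightarrow\ u=\beta\ \Rightarrow\ N_-\le C_0 .\tag{3.11}$$

**Theorem 3.2.** *Let $t<T/2$. On the disc with centre $z$ and radius $t/4$, we have $|D^2y|+t^{1/2}[D^2y]_{C^{1/2}}\le C$.*

**Proof.** Consider the concentric disc of radius $t/2$. Either $u$ is constant there, or $p$ takes a value in $[\alpha,\beta]$. In the second case (3.11) and (3.9) give $N\le C$ and $|\nabla H|\le C/t$ on that disc. In both cases $[Ju]_{C^{1/2}}\le Ct^{-1/2}$. Since $|y|\le Ct^2$, the interior Schauder estimate proves the claim. □

## 4. Points of continuity

Let $\xi_j\to\xi_0$ and $r_j\to0$. Put $v_j(z)=v(\xi_j+r_jz)$ for $v=p,u,H,N,N_\pm,\omega$, and let $J_0=J(\xi_0)$. By Harnack's inequality and (3.10), a subsequence has one of the following behaviours, locally uniformly in $\mathbb H$:

- $p_j\to+\infty$, or $p_j\to-\infty$;
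- the functions $N_{\pm,j}$ converge, and $p_j\to W$ with $W$ harmonic.

We call such a subsequence a *blow-up*. In the second case we call it *finite*.

In a finite blow-up, $\partial_x\tau(W)=0$, because $u_x^2$ is integrable and its integral is invariant under scaling. If $W$ takes a value in $(\alpha,\beta)$, then $W_x$ vanishes on an open set, and therefore
$$W=c+at .\tag{4.1}$$
Otherwise $\tau(W)$ is constant. So in every blow-up $u_j\to U$ locally uniformly, with $U=U(t)$.

**Proof of Theorem 2.2(a).** Theorem 2.1 gives (3.1). The bound follows from Theorem 3.2 and, away from the boundary, from $p\in H^2_{\rm loc}$ and Schauder estimates.

In any blow-up, a subsequence of $r_j^{-2}y(\xi_j+r_jz)$ converges in $C^2_{\rm loc}(\mathbb H)$. Its limit $Y$ satisfies $-\Delta Y=J_0U(t)$ and $|Y|\le Ct^2$. Then $Y+J_0\int_0^t(t-s)U(s)\,ds$ is harmonic and $O(t^2)$, so it vanishes by reflection. Hence $y_{xx}$, $y_{xt}$ and $y_{tt}+Ju$ tend to zero uniformly as $t\to0$. Since $\nabla y\to0$, this is the assertion in the original coordinates. □

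**Lemma 4.1.** *(a) In a finite blow-up, $\Theta(\xi_j,r_j)$ converges. Its limit is zero if and only if $U$ is constant.*

*(b) Suppose that $N_{+,j}(i)\to\infty$ and that $N_{+,j}(i)\int_{|z|<L}(\beta-u_j)\to0$ for every $L$. Then $\Theta(\xi_j,r_j)\to0$. Here the pair $(y,p)$ may depend on $j$, provided $M$ is fixed.*

**Proof.** Let $E_j(z,h)=E(\xi_j+r_jz,r_jh)$. By Lemma 3.1 and (3.8), for large $j$,
$$0\le\Theta(\xi_j,r_j)-\frac1\pi\int_{|z|<L}\frac{\omega_jR_j^\varepsilon}{|z+i|^2}\le C\varepsilon+\frac CL,\qquad R_j^\varepsilon(z)=\frac1\pi\int_{|h|>\varepsilon}\frac{E_j(z,h)}{h^2}\,dh .\tag{4.2}$$

(a) Let $N_{\pm,\infty}$ be the limits of $N_{\pm,j}$. By Herglotz's theorem, $N_{\pm,\infty}$ is $a_\pm t$ plus a Poisson integral, with $a_\pm\ge0$. By (3.10), $a_+a_-=0$. For fixed $z$,
$$\lim_{\ell\to\infty}\lim_{j\to\infty}\int_{|h|>\ell}P_1(h)N_{\pm,j}(z+h)\,dh=N_{\pm,\infty}(z+i)-\int P_1(h)N_{\pm,\infty}(z+h)\,dh=a_\pm .$$
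Since $U$ is independent of $x$, $E_j(z,h)\to0$ uniformly for bounded $h$. Now (3.4) and (3.10) give
$$R_j^\varepsilon(z)\to a_+(\beta-U)+a_-(U-\alpha).$$
Moreover, $R_j^\varepsilon(z)\le C_\varepsilon(1+N_j(z+i))$, which is bounded for $|z|<L$. By (4.2),
$$\Theta(\xi_j,r_j)\to J_0\int_0^\infty\frac{a_+(\beta-U)+a_-(U-\alpha)}{1+t}\,dt .$$
If $a_+=a_-=0$, then $U$ is constant by (4.1). If $a_+>0$, then $U=\beta$ for large $t$, and the integral vanishes exactly when $U\equiv\beta$. The case $a_->0$ is symmetric.

(b) From (3.4) and (3.10),
$$E\le C(\beta-u)(1+N_+^h)+C\,\mathbf 1_{\{u^h<\beta\}}(1+N_-^h).\tag{4.3}$$
By (3.9), the first term contributes at most $C_{\varepsilon,L}N_{+,j}(i)\int_{|z|<L}(\beta-u_j)$ to the integral in (4.2).

On every compact subset of $\mathbb H$, eventually $u_j=\beta$ and $N_{-,j}\le C_0$. So the contribution of the second term to $R_j^\varepsilon(z)$ is bounded for $|z|<L$. For fixed $z$ and $\ell$, it is eventually at most $C(1+N_{-,j}(z+i\ell))/\ell\le C/\ell$. Dominated convergence and (4.2) finish the proof. □

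We record a consequence. Suppose a blow-up has the limit $W=c+at$. If $\ell_j\to0$ slowly enough, then $p_j(\ell_jz)\to c$ locally uniformly. Hence
$$\Theta(\xi_j,\ell_jr_j)\to0,\qquad u_j(i\ell_j)\to\tau(c).\tag{4.4}$$

**Lemma 4.2.** *If $\xi_j\to\xi_0$, $r_j\to0$ and $\Theta(\xi_j,r_j)\to0$, then the oscillation of $u(\xi_j+it)$ over $0<t\le r_j$ tends to zero.*

**Proof.** We first show that, for $0<s\le1$,
$$|H_{tt}(\xi+is)|\le C\int_S\frac{|p-u|}{|z-\xi+is|^4}+Cs^{-3/2}.\tag{4.5}$$
The function $k=\partial_s^3P_{t+s}(x-\xi)$ is harmonic, has integral zero on horizontal lines, and satisfies $|k|\le C|z-\xi+is|^{-4}$. Applying (3.3) to its periodization gives $\int_S\omega uk=O(1)$. Since $\omega$ is Lipschitz and $F\in C^{1/2}$, we obtain
$$\int_Suk=O(s^{-1}),\qquad\int_SFk=O(s^{-3/2}).$$
On the other hand,
$$\int_SHk=\int_0^TH_{ttt}(\xi+i(2t+s))\,dt=-\tfrac12H_{tt}(\xi+is)+O(1).$$
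Writing $H=u-F+(p-u)$ proves (4.5).

Suppose the lemma fails. By the intermediate value theorem, along a subsequence there are $c\in(\alpha,\beta)$, $\varepsilon>0$ and $0<t_j<r_j'\le r_j$ such that
$$p(\xi_j+ir_j')=c,\qquad|p(\xi_j+it_j)-c|\ge\varepsilon .$$
We may assume $[c-\varepsilon,c+\varepsilon]\subset(\alpha,\beta)$. By (3.7) we may replace $r_j$ by $r'_j$. Lemma 4.1(a) then gives $p_j\to c$ locally uniformly.

In the rescaled variables let
$$Z_j=\{z:\ |x|\le1,\ 0<t\le1,\ |p_j(z)-c|\ge\varepsilon\}.$$
The function $t-x^2$ attains a positive maximum on $Z_j$, say at $x_j+is_j$. Then $x_j^2\le s_j\to0$, and
$$Z_j\subset\{t\le2s_j+2(x-x_j)^2\}.$$
Also $|p_j(x_j+it)-c|\le\varepsilon$ for $s_j\le t\le1$, with equality at $t=s_j$. By (3.11) and Harnack's inequality, $N_j(x_j+i\ell)\le C\max\{1,\ell\}$ for $\ell\ge s_j$.

For $|x|,t\le1$, the function $p_j-u_j$ vanishes outside $Z_j$. Integrating $|p_j-u_j|\le N_j+C$ along horizontal lines by means of (3.9), we get
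$$\int_{|z-x_j|<\ell}|p_j-u_j|\le C\ell(s_j+\ell^2)\qquad(\ell\ge s_j).$$
Here the integral is restricted to the rescaled strip. Summation over dyadic annuli in (4.5) yields
$$|\partial_t^2H_j(x_j+is)|\le C(s_js^{-3}+s^{-3/2})\qquad(s_j\le s\le1).$$
Since $|\partial_tH_j(x_j+i)|\le C$, two integrations give, for fixed $L\ge1$ and $0<\sigma<1$,
$$|p_j(x_j+iLs_j)-p_j(x_j+i\sigma)|\le C/L+C\sqrt\sigma+o(1).$$

Now blow up at the centres $\xi_j+r_jx_j$ with radii $r_js_j$. Letting $j\to\infty$ and then $\sigma\to0$, we see that the limit $W$ satisfies $|W(iL)-c|\le C/L$ for all $L\ge1$. It also satisfies $|W(i)-c|=\varepsilon$. By (4.1), $W$ is affine in $t$, which is a contradiction. □

**Theorem 4.1.** *If $\theta(\xi_0)=0$, then $u$ has a limit at $\xi_0$.*

**Proof.** For fixed $r$, the function $\Theta(\cdot,r)$ is continuous. So (3.7) gives $\Theta(\xi_j,r_j)\to0$ whenever $\xi_j\to\xi_0$ and $r_j\to0$. By Lemma 4.2, $u(\xi_0+it)$ converges as $t\to0$.

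Let $z_j=\xi_j+it_j\to\xi_0$ and $r_j=|z_j-\xi_0|$. Lemma 4.2 gives $u(z_j)-u(\xi_j+ir_j)\to0$. Also $u(\xi_j+ir_j)-u(\xi_0+ir_j)\to0$, because every blow-up limit $U$ is independent of $x$. □

## 5. Points of discontinuity

We translate the point under study to the origin. For $\delta\le T/2$ put $\gamma=J(\beta-u)\mathbf 1_{\{|z|<\delta\}}\ge0$.

**Lemma 5.1.** *Suppose $u=\beta$ on $\{|z|<\delta,\ t\ge|x|/4\}$. Then*
$$\Gamma_2(\zeta)=\int\frac{\gamma}{z^2(z-\zeta)}$$
*is bounded and Lipschitz on $D=\{|\zeta|<\delta/2,\ \operatorname{Im}\zeta<0\}$. Moreover, $\int_{|z|<s}\gamma\le C_\delta s^3$ for $s<\delta/2$.*

**Proof.** By (3.3) and the smoothness of $\omega$, the moments $\int_{S_0}\omega(\beta-u)e^{inz}$ decay faster than any power of $n\ge0$. By (3.6), every derivative of $\Gamma(\zeta)=\int\gamma/(z-\zeta)$ is bounded on $D$, by a constant depending also on $\delta$.

On the support of $\gamma$ we have $t\le|x|/4$. There $\operatorname{Re}(z+i\varepsilon)^{-2}\ge|z|^{-2}/C$ when $|x|\ge4\varepsilon$. The part $|x|<4\varepsilon$ contributes $O(1)$ to $\Gamma'(-i\varepsilon)$. Hence $\int\gamma|z|^{-2}<\infty$.

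It follows that $\Gamma(0)=\int\gamma/z$ and $\Gamma'(0)=\int\gamma/z^2$, so
$$\Gamma_2(\zeta)=\frac{\Gamma(\zeta)-\Gamma(0)-\zeta\Gamma'(0)}{\zeta^2}=\int_0^1(1-\sigma)\Gamma''(\sigma\zeta)\,d\sigma .$$
This proves the first claim. Next,
$$-\operatorname{Im}\Gamma_2(-is)=\int\gamma\,\frac{\sin(2\arg z+\arg(z+is))}{|z|^2\,|z+is|}.$$
On the support of $\gamma$ the sine is nonnegative, and it is at least $1/2$ when $|z|<s$. This proves the second claim. □

**Theorem 5.1.** *If $\theta(0)>0$, then the origin is a couple point and Theorem 2.2(c) holds there.*

**Proof.** In this proof constants may also depend on the solution and the point.

*Step 1: the Dirac mass.* Suppose $p(ir_j)$ is bounded for some $r_j\to0$. By Lemma 4.1(a), the resulting $U$ is not constant, so (4.1) holds. Then (4.4) gives $\theta(0)=0$, a contradiction. Hence $|p(it)|\to\infty$ as $t\to0$. By symmetry we may assume $p(it)\to+\infty$.

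Harnack's inequality and (3.11) show that Lemma 5.1 applies for small $\delta$. As $r\to0$,
$$rN_+(ir)\to m:=\nu^+(\{0\})/\pi .$$
If $m=0$, Lemmas 5.1 and 4.1(b) give $\theta(0)=0$. Thus $m>0$ and $N_+\ge mt/|z|^2$. After decreasing $\delta$, there is $A$ such that
$$\{u<\beta\}\cap\{|z|<\delta\}\subset\{t\le Ax^2\}.\tag{5.1}$$

*Step 2: the cusp.* Put $\rho=\gamma/|z|^2$. On the cusp (5.1),
$$|\gamma/z^2-\rho|=2t\gamma/|z|^3\le C/|x| .$$
So this difference belongs to $L^{5/2}$, and its Cauchy integral belongs to $C^{1/5}$. Together with Lemma 5.1, this shows that
$$B_\rho(\xi,s)=-\frac1\pi\operatorname{Im}\int\frac{\rho}{z-\xi+is}$$
has finite $C^{1/5}$ norm for $|\xi|,s\le\delta/4$. Therefore Lemma 3.3 applies to $\rho$.

Let $\kappa=\Theta_\rho(0,0+)$. If $\kappa=0$, then $\int_{|z|<r}\gamma=o(r^3)$, and Lemma 4.1(b) again gives $\theta(0)=0$. So $\kappa>0$.

On the support of $\rho$ we have $t\le2A\xi^2+2A(x-\xi)^2$. With $s=L\xi^2$, the integral in (3.7) is therefore at most $C/L+C\sqrt r$, by (3.8) and the boundedness of $\Theta_\rho$. Letting $\xi\to0$ and then $r\to0$, we find
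$$\limsup_{\xi\to0}|\Theta_\rho(\xi,L\xi^2)-\kappa|\le C/L .\tag{5.2}$$

Take any blow-up with $0\ne\xi_j\to0$ and $r_j=\xi_j^2$. By (5.1), $U=\beta$ for $t>A$. The rescaled densities $r_j\rho(\xi_j+r_jz)$ converge to $J_0(\beta-U)$, boundedly on bounded sets. With the tail bound (3.8), this gives
$$\Theta_\rho(\xi_j,L\xi_j^2)\to J_0\int_0^A\frac L{L+t}(\beta-U)\,dt .$$
Letting $L\to\infty$ in (5.2) yields $J_0\int_0^\infty(\beta-U)\,dt=\kappa$. Thus $U$ is not constant, the blow-up is finite, and
$$W=c+at,\qquad a>0,\quad c<\beta,\quad J_0\Psi_-(c)=\kappa a .\tag{5.3}$$

The convergence $u_j(it)\to U(t)$ is uniform for $t$ in bounded subsets of $(0,\infty)$. Indeed, if $t_j\to0$, choose $\ell_j\ge t_j$ in (4.4). Lemma 4.2 then gives $u_j(it_j)\to\tau(c)$.

*Step 3: uniqueness of the profile.* Every sequence $0\ne\xi_j\to0$ has a subsequence as in Step 2, and $\tau(c)<\beta$. Hence $\limsup_{t\to0}u(\xi+it)<\beta$ for every small $\xi\ne0$. By (3.11), $\limsup_{t\to0}N_+(\xi+it)\le C_0$ at these points.

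Since $\nu^+([\xi-t,\xi+t])\le2\pi tN_+(\xi+it)$, the upper density of $\nu^+$ is uniformly bounded on a punctured neighbourhood of $0$. So $\nu^+\le C\,dx$ there, and
$$N_+=mt/|z|^2+O(1)\quad\text{near }0 .\tag{5.4}$$
By (3.10), the limit in (5.3) satisfies $(W-\beta)^+=mt+O(1)$. Thus $a=m$. As $\Psi_-$ is strictly decreasing on $(-\infty,\beta]$, (5.3) also determines $c$ independently of the sequence.

Enlarge $A$ so that $c+mt/|z|^2\ge\beta$ for small $z$ with $t>Ax^2$. For $t\le Ax^2$ we have $t/|z|^2-t/x^2\to0$ as $z\to0$. Step 2 now gives
$$u(z)=\tau(c+mt/|z|^2)+o(1)\qquad(z\to0).\tag{5.5}$$
Finally, $t/|z|^2=\sqrt{J_0}\,(1+O(|z|))\,d(X)/|X-X_0|^2$. So (5.5) is (2.3), with $m\sqrt{J_0}$ in place of $m$. Theorem 2.2(c) follows from (5.4) and (3.11). □

**Proof of Theorem 2.2(b) and (c).** Since $u$ has no limit at a couple point, Theorems 4.1 and 5.1 show that $\Sigma=\{\theta>0\}$. This proves (c). Together with (a), it also proves the continuity assertion in (b).

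Let $0$ be an upper couple point. For small $h>0$ consider the rectangle
$$Q_h=\{|x+h|<h^{3/2},\ 0<t<Ah^2\}.$$
On $Q_h$ we have $E(z,h)\ge(\beta-u)(mt/|z+h|^2-C_0)$. By (5.5), $u=\tau(c+mt/h^2)+o(1)$ uniformly there. Integrating first in $x$, we obtain
$$\liminf_{h\to0}h^{-2}\int_{Q_h}\omega E(\cdot,h)\ge\pi mJ_0\int_0^\infty\big(\beta-\tau(c+mt)\big)\,dt=\pi J_0\Psi_-(c)\ge\frac\pi2J_0(\beta-\tau(c))^2 .$$
Lower couple points are treated in the same way. For finitely many distinct points the rectangles are eventually disjoint. Lemma 3.1 therefore bounds the sum in (b), and countability follows. □

## 6. Stability and an example

### 6.1. Persistence of couple points

**Lemma 6.1.** *Let $(y_n,p_n)$ and $(y,p)$ satisfy (3.1) with the same collar and the same $M$. Suppose $p_n\to p$ locally uniformly in $S$. If $0$ is an upper couple point of $y$, then for large $n$ the function $y_n$ has an upper couple point $\xi_n$, and $\xi_n\to0$.*

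**Proof.** In this proof the index $n$ labels solutions, not rescalings. We have $rp(ir)\to m>0$. So there are $\varepsilon_n\to0$ with $\varepsilon_nN_{+,n}(i\varepsilon_n)\ge m/2$ for large $n$. The masses of $\nu_n$ per period are bounded. After multiplying $\varepsilon_n$ by a large constant, we therefore have $\nu_n^+([-\varepsilon_n,\varepsilon_n])\ge m$.

Bisect this interval repeatedly, each time keeping a closed half of larger mass. The common point $\xi_n$ satisfies
$$N_{+,n}(\xi_n+ir)\ge\frac m{C\max\{r,\varepsilon_n\}}\qquad(r>0).\tag{6.1}$$
So, for large $n$, Lemma 5.1 applies at $\xi_n$ with $\delta$ independent of $n$. In particular $\xi_n$ is not a lower couple point. Put $\theta_0=\theta(0)>0$. It suffices to show that $\theta_n(\xi_n)\ge\theta_0/2$ for large $n$.

Suppose this fails along a subsequence. By Fatou's lemma,
$$\liminf_n\Theta_n(\xi_n,r)\ge\Theta(0,r)\qquad(r>0).\tag{6.2}$$
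By continuity in the radius, there are $s_n\to0$ with $\Theta_n(\xi_n,s_n)=\theta_0/2$. Then (6.1), Lemma 5.1 and Lemma 4.1(b) force
$$s_nN_{+,n}(\xi_n+is_n)\ge\sigma>0$$
for large $n$.

Translate $\xi_n$ to $0$. By (3.9) and (3.11), $u_n=\beta$ wherever $t>A|z+is_n|^2$ in $S$, with $A=4C_0/\sigma$.

Let $z$ be small with $t>4A|z+is_n|^2$, and put $\ell=\sqrt{t/(4A)}$. Then $u_n=\beta$ at $z+i\ell$ and at all points $z+h$ with $|h|\le\ell$. By (4.3), (3.9) and (3.11), $R_n(z)\le C/\ell$. Splitting the integral according to whether $t>4A|z+is_n|^2$, we obtain for small $r$
$$\int_{|z|<\sqrt r}\frac{t\,\omega R_n}{|z+is_n|^2}\le4A\int_{|z|<\sqrt r}\omega R_n+C_\sigma\int_{|z|<\sqrt r}|z|^{-3/2}\le C_\sigma r^{1/4}.$$
Now (3.7) gives $\Theta_n(\xi_n,r)\le\theta_0/2+C_\sigma r^{1/5}$ for large $n$. For small $r$ this contradicts (6.2). □

### 6.2. An example on an arbitrary smooth domain

**Lemma 6.2.** *There is $p_0\in L^\infty(\Omega)$, of class $W^{2,\infty}$ near $\partial\Omega$, for which the solution of (OCP) has an upper couple point and $\{\alpha<u<\beta\}$ has positive measure.*

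**Proof.** *The local solution.* Choose a critical point of the curvature of $\partial\Omega$. In Cartesian coordinates centred there, $\Omega$ lies locally above a graph $X_2=\frac{k_0}2X_1^2+O(X_1^4)$. Centre the collar coordinate at the same point. The function
$$k=\frac{X_2}{|X|^2}-\frac{k_0}2=\frac{t\,(1+O(|z|))}{\sqrt{J_0}\,|z|^2}+O(x^2)\tag{6.3}$$
is harmonic and integrable in $\Omega$.

For $s\in[\alpha,\beta]$, the polynomial $G_s=|X|^2(k-s)$ vanishes on a circle or a line through $0$. Let $V_s$ solve $\Delta_XV_s=1$ near $0$, with zero Cauchy data on this curve. By the Cauchy–Kovalevskaya theorem, $V_s=g_sG_s^2$, where $g_s(X)$ is analytic in $(s,X)$ and $g_s(0)=1/2$. Put
$$y_0=-\int_0^{\tau(k)}V_s\,ds=-\int_0^\beta V_s\mathbf 1_{\{G_s>0\}}\,ds+\int_\alpha^0V_s\mathbf 1_{\{G_s<0\}}\,ds .$$
Near the origin, $y_0\in C^{1,1}$ and $-\Delta_Xy_0=\tau(k)$.

On $t=0$, $k$ is a smooth function of $x$ and is $O(x^2)$. There $G_s=O(x^4)$ for $s$ between $0$ and $k$. So $y_0(x,0)=O(x^{10})$ and $\partial_ty_0(x,0)=O(x^6)$, and both are smooth in $x$. Let
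$$l=\big(y_0(x,0)+t\,\partial_ty_0(x,0)\big)\,\psi(t/x^2),$$
where $\psi$ is a cutoff equal to one near $0$. Choose its support so small that $\alpha/2<k<\beta/2$ wherever $\psi(t/x^2)\ne0$ and $z$ is small. Then $|D^jl|\le C|x|^{8-2j}$ for $j\le4$.

From here on $\Delta$ acts in $z$. Near the origin, $y_1=y_0-l$ satisfies the clamped conditions, and
$$u_1:=-J^{-1}\Delta y_1=\tau(k+J^{-1}\Delta l),\qquad-Cx^2\le u_1\le\beta .$$
Since $G_s=\sqrt{J_0}\,t+O(|z|^2)$, the function $w=y_1+\beta J_0t^2/2$ satisfies $|w|+|z||\nabla w|\le C|z|^3$.

*The extension.* Let $\phi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, convex near $0$, and equal to one on $[1,\infty)$. Then $\phi''\ge-C\phi$. For $g=\frac{t^2}2\phi(\varepsilon\log(|z|/\delta))$ and small $\varepsilon$,
$$\Delta g=\phi+\frac{t^2}{|z|^2}\Big(2\varepsilon\phi'+\frac{\varepsilon^2}2\phi''\Big)\in\Big[\frac\phi2,\ \phi+C\varepsilon\Big].$$
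Let $0\le\eta\le1$ be smooth, equal to one on $[0,2]$ and zero on $[3,\infty)$. Define
$$y_*=\eta(|z|/\delta)\,w-\beta J_0(t^2/2-g),\qquad u_*=-J^{-1}\Delta y_* .$$
Both functions vanish for $|z|\ge\delta e^{1/\varepsilon}$, and we extend them by zero. We have
$$u_*=\begin{cases}u_1-\beta(J_0/J)\Delta g,&|z|\le2\delta,\\ \eta u_1+(1-\eta)\beta-\beta\Delta g+O_\varepsilon(\delta),&2\delta\le|z|\le\delta e^{1/\varepsilon}.\end{cases}$$

Fix $\varepsilon$ small, and then take $\delta$ small. Since $\Delta g\ge0$, and $\Delta g\ge\phi(\varepsilon\log2)/2>0$ in the second region, we have $u_*\le\beta$. Since $\phi\le C\varepsilon$ wherever $\eta\ne0$, we also have $u_*\ge-C\varepsilon-C_\varepsilon\delta>\alpha$. Thus $y_*\in K$.

Set $p_*=k+J^{-1}\Delta l$ for $|z|<\delta$, and $p_*=u_*$ elsewhere. Then $u_*=\tau(p_*)$, and $p_0=p_*-k$ is bounded. By Theorem 2.1, $y_*$ solves (OCP).

In a sufficiently thin collar, $\alpha<k<\beta$ for $\delta/2\le|z|\le4\delta$. So in that collar $p_*=u_*$ for $|z|>\delta/2$, and this function is smooth there. For $|z|<\delta$ we have $p_0=J^{-1}\Delta l\in W^{2,\infty}$. By (6.3), the origin is an upper couple point with $c=0$. Finally, $u_*=0$ on an open set. □

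**Proof of Theorem 2.3.** Let $f_n\to f$ in $L^2$. By Theorem 2.1, the co-states satisfy (3.1) uniformly and converge locally uniformly. Lemma 6.1 and its symmetric version give persistence, and hence openness.

Take $p_0$ from Lemma 6.2 and mollify it away from the boundary. This gives $p_{0,n}\in H^2(\Omega)$ that agree with $p_0$ in a fixed collar and converge to $p_0$ in $L^2$. By Theorem 2.1, Lemma 6.1 applies in that collar. So the load $-\Delta p_{0,n}\in L^2(\Omega)$ has a couple point for large $n$. The last assertion follows because polynomials are dense in $L^2(\Omega)$. □

### 6.3. A consequence for the approximation of the control

**Corollary 6.1.** *Let $f$ belong to the open set in Theorem 2.3. Then $y\notin C^2(\overline\Omega)$ and $y\notin H^3(\Omega)$.*

*Moreover, partition $\Omega$ into cells of diameter at most $h$, each containing a disc of radius $\varrho h$, with $\varrho>0$ fixed. There is $C_f$, independent of $h$ and of the partition, such that for small $h$ every piecewise constant $u_h$ satisfies*
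$$\|u-u_h\|_{L^2(\Omega)}\ge h^{3/4}/C_f .$$

**Proof.** Let $0$ be an upper couple point. By (5.1) and (5.5), there is $b>0$ such that, near $0$,
$$u\le\beta-b\ \text{ for }t<bx^2,\qquad u=\beta\ \text{ for }t>Ax^2 .$$
So $u$ has no limit at $0$. Also $\int_0^{2Ax^2}u_t^2\,dt\ge b^2/(2Ax^2)$, which is not integrable in $x$.

Let $V=\{|x|<\varepsilon\sqrt h,\ t<bx^2\}$. In a cell that meets $V$, the set $\{u<\beta\}$ has area at most $C\varepsilon^2h^2$ when $h$ is small. For a fixed small $\varepsilon$, this is less than half the area of the cell. The value of $u_h$ on the cell differs from $u$ by at least $b/2$ either on the part lying in $V$, or on the larger part where $u=\beta$. Summing over the cells gives $\|u-u_h\|_{L^2}^2\ge b^2|V|/4$, and $|V|$ is comparable to $h^{3/2}$. □
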